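\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\med}{med}

\title{Complexity classification of project scheduling problems\\ with temporal constraints and arbitrary costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine which objectives and side constraints can be combined with time lags and time windows without making project scheduling NP-hard. The objective is a sum of terms drawn from an arbitrary family of lower semicontinuous functions of start times. These functions may take the value $+\infty$ and may depend on calendar time in any way. We prove that the problem is NP-hard, even for a fixed horizon and a fixed tolerance, unless the family is of one of four kinds: convex after a common linear or exponential change of time, subject to one of the two tropical limits of this convexity, submodular, or constant on median-closed domains. In these cases, the problem is solvable in polynomial time for every fixed horizon and tolerance. As a consequence, a sum of copies of a tropical conjugate quadratic form with a real matrix of order at least four can be minimized together with a nonconvex start time cost if the form has unit rank up to a constant term, and the problem is NP-hard otherwise. Examples from vaccination scheduling illustrate the results.
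\\

\textbf{Key-Words:} temporal project scheduling, tropical optimization, complexity dichotomy, valued constraint satisfaction, exponential mean, submodularity.
\\

\textbf{MSC (2020):} 90B35, 90C24, 90C60, 68Q17, 26E60
\end{abstract}

\section{Introduction}

A project schedule fixes the times at which the activities of a project are carried out. When resources are left aside, the basic restrictions are minimal and maximal time lags between activities and time windows for individual activities. These temporal constraints are easy to handle. The difficulty of a temporal scheduling problem is therefore decided by its objective and by the side conditions added to it \cite{NSZ}.

Several kinds of objectives are known to be manageable, each by its own method. Convex objectives, such as weighted earliness and tardiness, lead to linear or convex programs. The net present value is not convex, but an exponential change of time makes it linear and keeps the lags linear \cite{Grinold}. Arbitrary costs of individual start times are minimized in discrete time by a minimum cut \cite{MSSU}. Nondecreasing objectives are minimized by the earliest schedule, which exists even under AND/OR precedence constraints \cite{MSS}.

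For minimax objectives, tropical algebra gives all optimal schedules in closed form \cite{Krivulin}. Krivulin and Gubanov \cite{KG} minimize a conjugate quadratic form under temporal constraints. They show that the solution simplifies when the matrix of the form has unit rank, as it does for the makespan. They compare the algebraic method with linear programming, and name additional constraints and objectives as a direction for its development. This raises the question of which additional constraints and objectives can be accommodated by any efficient method at all.

Questions of this type are studied in the theory of constraint satisfaction. Over finite domains, the border between polynomial and NP-hard problems is known for constraints \cite{Bulatov,Zhuk} and for costs \cite{CCJK,TZ,KKR}. For infinite time domains, there are classifications of constraints and costs that depend only on the order of events \cite{BK,BBS}, and of logically definable constraints in discrete time \cite{BMM,Pieper}. Over the reals, the results of \cite{BJO,JT} concern semilinear or semialgebraic constraints and assume that the equation $x+y=z$ is available, which excludes the tropical and submodular cases. Tropically convex semilinear constraints are examined in \cite{BM}. None of these results covers time lags combined with arbitrary costs.

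In this paper, we answer the question for all lower semicontinuous costs and all closed constraints, in the sense of solution with a prescribed tolerance. We assume no smoothness, piecewise linearity, definability or invariance under shifts of time. Put
\[
M_{\beta}(x,y)=\frac{1}{\beta}\log\frac{e^{\beta x}+e^{\beta y}}{2},
\]
with the limiting values $\min(x,y)$, $(x+y)/2$ and $\max(x,y)$ at $\beta=-\infty,0,+\infty$. The main result, Theorem~\ref{T-main}, says that a family of costs gives an NP-hard problem unless all its members are midpoint convex with respect to one $M_{\beta}$, or all are submodular, or all are constant on domains closed under the median. In these cases the problem is tractable.

The algorithms for the tractable cases are standard, and the contribution is the proof that there are no other cases. It rests on a structure theorem, which derives one of the listed inequalities from any randomized way of averaging schedules that is nontrivial at small time scales. The classification also shows that the unit rank condition of \cite{KG} marks a border of tractability (Corollary~\ref{C-rank}).

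Section~\ref{S-problems} formulates the scheduling problems, and Section~\ref{S-algebra} introduces the algebraic notions. The structure theorem is proved in Section~\ref{S-structure} and applied to scheduling in Section~\ref{S-solution}. Section~\ref{S-application} contains examples, and Section~\ref{S-conclusions} concludes.

\section{Project scheduling problems}
\label{S-problems}

Let $x_{1},\ldots,x_{n}$ be the start times of $n$ activities. The temporal constraints are
\begin{equation}
b_{ij}+x_{j}\leq x_{i},\qquad g_{i}\leq x_{i},\qquad x_{i}\leq h_{i},
\label{E-temporal}
\end{equation}
with rational lags $b_{ij}$ of either sign and rational bounds $g_{i},h_{i}$. The ``start--finish'' and ``finish--start'' relations and the completion deadlines of \cite{KG} are reduced to this form in that paper.

A \emph{cost function} is a lower semicontinuous function $\varphi\colon\R^{k}\to\R\cup\{+\infty\}$, for some $k$. Its domain is $\dom\varphi=\{\x:\varphi(\x)<+\infty\}$. A cost function is bounded below and attains its minimum on every nonempty compact set. A closed constraint is represented by its indicator, which is $0$ where the constraint holds and $+\infty$ elsewhere. Let $\Lambda$ be the family of indicators of the constraints \eqref{E-temporal}.

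Given a family $\F$ of cost functions and a horizon $T>0$, we consider the problems
\begin{equation}
\min_{\x\in[-T,T]^{n}}\ \sum_{l=1}^{N}\varphi_{l}(\x_{I_{l}}),
\qquad \varphi_{l}\in\F\cup\Lambda,
\label{P-main}
\end{equation}
where $\x_{I_{l}}$ is a tuple of the variables. Variables and terms may be repeated, so that terms can be given weights.

To allow for arbitrary real functions, we introduce a tolerance $\eps>0$ in time and cost. With $\|\cdot\|$ denoting the maximum norm, put
\[
\varphi^{\eps}(\x)=\min\{\varphi(\y):\|\y-\x\|\leq\eps\}-\eps.
\]
These functions are lower semicontinuous and increase to $\varphi$ as $\eps\downarrow0$. Let $\mathrm{opt}$ be the minimum in \eqref{P-main}, and let $\mathrm{opt}^{\eps}$ be the minimum after every $\varphi_{l}$ is replaced by $\varphi_{l}^{\eps}$.

Fix $T$, $\eps$ and a finite subfamily $\F_{0}\subset\F\cup\Lambda$. The problem $\mathcal{P}(\F_{0},T,\eps)$ takes as input an instance of \eqref{P-main} with terms from $\F_{0}$ and a rational number $\theta$. It asks to distinguish between
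\[
\mathrm{opt}\leq\theta\qquad\text{and}\qquad\mathrm{opt}^{\eps}>\theta.
\]
We call $\F$ \emph{tractable} if all these problems are solvable in polynomial time, and \emph{hard} if one of them is NP-hard.

For a hard family, the exact problem is NP-hard with a fixed horizon and finitely many values of lags and bounds. For a tractable family, the restriction to finitely many such values is harmless, because lags and bounds can be rounded to multiples of the tolerance.

\section{Tropical algebra and means}
\label{S-algebra}

\subsection{Max-plus algebra and its deformation}

Max-plus algebra uses $x\oplus y=\max(x,y)$ as addition and $x+y$ as multiplication. The conjugate quadratic form of a matrix $\bm{A}=(a_{ij})$, and that of a matrix $\bm{p}\bm{q}^{-}$ of unit rank, are
\[
\x^{-}\bm{A}\x=\max_{i,j}(a_{ij}+x_{j}-x_{i}),
\qquad
\x^{-}\bm{p}\bm{q}^{-}\x=\max_{i}(p_{i}-x_{i})+\max_{j}(x_{j}-q_{j}).
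\]

Up to an additive constant, $M_{\beta}$ with $0<|\beta|<\infty$ is the deformed addition of Maslov dequantization \cite{Litvinov}. We write $\vee$, $\wedge$ and $\med$ for the maximum, the minimum and the median of three numbers. All these operations act on vectors entrywise. The classification uses the conditions
\begin{gather}
2\varphi(M_{\beta}(\x,\y))\leq\varphi(\x)+\varphi(\y),
\tag{$\mathrm{C}_{\beta}$}\\
\varphi(\x\vee\y)+\varphi(\x\wedge\y)\leq\varphi(\x)+\varphi(\y),
\tag{S}\\
3\varphi(\med(\x,\y,\z))\leq\varphi(\x)+\varphi(\y)+\varphi(\z),
\tag{M}
\end{gather}
where $-\infty\leq\beta\leq+\infty$. A family satisfies a condition if each of its members does so for all arguments. In particular, $\beta$ is the same for the whole family.

Condition $(\mathrm{C}_{0})$ is convexity, and $(\mathrm{C}_{\beta})$ with finite $\beta\ne0$ is convexity in the variables $e^{\beta x_{i}}$. Condition $(\mathrm{C}_{+\infty})$ says that the domain is closed under $\vee$ and that $\varphi$ is nonincreasing on it. Dually, $(\mathrm{C}_{-\infty})$ describes nondecreasing functions on domains closed under $\wedge$. Condition (S) is submodularity. Condition (M) says that the domain is closed under the median and that $\varphi$ is constant on it.

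\subsection{Random means}

A \emph{mean} of $r$ arguments is a nondecreasing map $f\colon\R^{r}\to\R$ such that
\[
f(\bm{0})=0,\qquad f(\x+c\bm{1})=f(\x)+c\quad(c\in\R),
\]
where $\bm{0}$ and $\bm{1}$ are the vectors of ordinary zeros and ones. A mean lies between the least and the greatest of its arguments and is $1$-Lipschitz. Hence the set $X_{r}$ of these means is compact and metrizable under locally uniform convergence. The means $f(\x)=x_{j}$ are the \emph{projections}.

Applied entrywise to $r$ schedules, a mean preserves the constraints \eqref{E-temporal}. Thus $\Lambda$ satisfies all the conditions above. A random element $f$ of $X_{r}$ is \emph{admissible} for $\F$ if
\[
\E\,\varphi(f(\x^{1},\ldots,\x^{r}))\leq\frac{1}{r}\sum_{j=1}^{r}\varphi(\x^{j})
\]
for all $\varphi\in\F$ and all $\x^{1},\ldots,\x^{r}$. This is the notion of a fractional polymorphism \cite{CCCJZ,TZ}. By lower semicontinuity, the laws of admissible random means form a weakly compact convex set.

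\section{Structure of admissible means}
\label{S-structure}

The aim of this section is the following result.

\begin{theorem}
\label{T-structure}
Suppose that for every $s\in\{1,1/2,1/3,\ldots\}$, the family $\F$ has an admissible random mean of three arguments whose restriction to $\{0,s\}^{3}$ is, with positive probability, not a projection. Then $\F$ satisfies {\rm(S)}, {\rm(M)}, or $(\mathrm{C}_{\beta})$ for some $\beta\in[-\infty,+\infty]$.
\end{theorem}

Exponential means are classically characterized as the quasi-arithmetic means that commute with shifts \cite{Nagumo}. That result is not available here, because our means need not obey any associativity law and may behave differently at every scale.

We first take a countable mixture of the random means in the hypothesis and permute the arguments at random. This gives one admissible random mean $m$, with a permutation invariant law, that serves for every $s$. Let $f_{0}(x,y)$ be $m(x,x,y)$ or $m(y,y,x)$, according to an independent fair coin. Then $f_{0}$ is admissible, and its law is invariant under the exchange of arguments. For $d>0$, put
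\[
\alpha_{+}(d)=\Pr[f_{0}(0,d)=d],\qquad
\alpha_{-}(d)=\Pr[f_{0}(0,d)=0],
\]
and let $J=\{d>0:\alpha_{+}(d)=\alpha_{-}(d)=1/2\}$. Both $f_{0}(0,d)$ and $d-f_{0}(0,d)$ are nonnegative, continuous and nondecreasing in $d$. So $\alpha_{+}$ and $\alpha_{-}$ are nonincreasing and left continuous, and their sum is at most $1$. It follows that $J$ is empty, an interval $(0,s]$, or $(0,\infty)$.

\subsection{Means that act locally as lattice operations}

\begin{lemma}
\label{L-lattice}
If $J$ is not empty, then $\F$ satisfies {\rm(S)} or {\rm(M)}.
\end{lemma}

\begin{proof}
Let $s=\max J$, or $s=1$ if $J=(0,\infty)$. Call two vectors \emph{close} if their distance belongs to $J\cup\{0\}$.

\emph{Local form of the means.} For $d\in J$, almost surely $m$ maps $\{0,d\}^{3}$ to $\{0,d\}$, and so agrees there with a polynomial in $\vee$ and $\wedge$. Let $\x\in\R^{3}$ have entries that differ by at most $d$, and let $c$ be the value of this polynomial at $\x$. With $\chi$ denoting an indicator vector, we have
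\[
(c-d)\bm{1}+d\chi_{\{i:x_{i}\geq c\}}\leq\x\leq c\bm{1}+d\chi_{\{i:x_{i}>c\}}.
\]
The mean $m$ equals $c$ at both bounds, so $m(\x)=c$. Thus the polynomial does not depend on $d\in J$, and we call it the \emph{type} of $m$. With positive probability, the type is not a projection.

The type of $f_{0}$ is a projection, $\vee$ or $\wedge$. The two projections are equally likely and $\alpha_{+}(s)=\alpha_{-}(s)$. Hence $\vee$ and $\wedge$ have the same probability $\kappa$. Now fix $\varphi\in\F$.

\emph{Chains.} We claim that any $\x,\y\in\dom\varphi$ are joined by a finite sequence in $\dom\varphi$ that is monotone in each coordinate and has close neighbours. We call such a sequence a path.

Only the case $J=(0,s]$ needs proof. Order the box spanned by $\x$ and $\y$ by writing $\uu\preceq\vv$ if each $u_{i}$ lies between $x_{i}$ and $v_{i}$. Take a maximal chain $Z$ in the compact subset of the box where $\varphi\leq\varphi(\x)\vee\varphi(\y)$. It is closed and contains $\x$ and $\y$.

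Suppose that $\uu\prec\vv$ are consecutive in $Z$ and $d=\|\uu-\vv\|>s$. Let $\pi$ and $\pi'$ be the probabilities that $f_{0}(\uu,\vv)$ equals $\uu$ and $\vv$. They are bounded by $\alpha_{+}(d)$ and $\alpha_{-}(d)$ in some order, so $\pi,\pi'\leq1/2$ and $\pi+\pi'<1$. Admissibility gives
\[
\E\bigl[\varphi(f_{0}(\uu,\vv))\bigm|f_{0}(\uu,\vv)\ne\uu,\vv\bigr]
\leq\frac{(1/2-\pi)\varphi(\uu)+(1/2-\pi')\varphi(\vv)}{1-\pi-\pi'}
\leq\varphi(\uu)\vee\varphi(\vv).
\]
So some point strictly between $\uu$ and $\vv$ can be added to $Z$, a contradiction. Consecutive points of $Z$ are therefore close.

The map $\uu\mapsto\sum_{i}|u_{i}-x_{i}|$ embeds $Z$, with the $\ell_{1}$ metric, isometrically in $\R$. Select the first and the last point of $Z$ in each interval $[js,(j+1)s]$ that meets its image. These points form the required path.

\emph{The case $\kappa>0$.} For close $\x,\y\in\dom\varphi$, the admissibility of $f_{0}$ reduces to inequality (S).

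Next we show that $\dom\varphi$ is a lattice. For any two points of the domain, there is a mean $f$ of type $\wedge$ that maps them to the domain. Such a mean satisfies
\[
0\leq f(0,t)\leq(t-s)\vee0\quad(t\geq0),\qquad
t\leq f(0,t)\leq t\vee(-s)\quad(t\leq0).
\]
Given $\x,\y\in\dom\varphi$, start with $\vv=\y$ and repeatedly replace $\vv$ by $f(\x,\vv)$, with a suitable $f$ each time. After finitely many steps, we obtain $\x'\in\dom\varphi$ with
\[
\x\wedge\y\leq\x'\leq(\x\wedge\y)\vee(\x-s\bm{1}).
\]
Repeating this with $\x'$ in place of $\x$, we reach $\x\wedge\y$ in finitely many rounds. The argument for $\vee$ is dual.

Now take a path $(\x^{i})$ from $\x\wedge\y$ to $\x$ and a path $(\y^{j})$ from $\x\wedge\y$ to $\y$. They change disjoint sets of coordinates. Hence $\x^{i+1}\vee\y^{j}$ and $\x^{i}\vee\y^{j+1}$ are close points of the domain, with minimum $\x^{i}\vee\y^{j}$ and maximum $\x^{i+1}\vee\y^{j+1}$. The sum of inequalities (S) for these pairs telescopes to (S) for $\x$ and $\y$.

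\emph{The case $\kappa=0$.} Almost surely, identifying any two arguments in the type of $m$ gives a projection. The type is then a monotone self-dual Boolean function of three variables, that is, a projection or the median. The median has some probability $\pi>0$.

For close $\x,\y\in\dom\varphi$, the vector $m(\x,\x,\y)$ is $\y$ with probability $(1-\pi)/3$ and is $\x$ otherwise. Admissibility gives $\varphi(\x)\leq\varphi(\y)$. Using paths, we see that $\varphi$ is constant on its domain.

Let $\uu,\vv,\y\in\dom\varphi$, with $\uu$ and $\vv$ close. Replace $\y$ repeatedly by $m(\uu,\vv,\y)$, choosing each time a mean $m$ of median type for which the result is in the domain. An entry $y_{i}$ between $u_{i}$ and $v_{i}$ does not change. If $y_{i}>c=u_{i}\vee v_{i}$, then
\[
c=m(u_{i},v_{i},c)\leq m(u_{i},v_{i},y_{i})\leq m(c,c,y_{i})\leq c\vee(y_{i}-s),
\]
and the case $y_{i}<u_{i}\wedge v_{i}$ is dual. After finitely many steps we reach $\med(\uu,\vv,\y)$, which is therefore in the domain.

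Finally, let $\x,\y,\z\in\dom\varphi$ be arbitrary. Put $\bm{\mu}=\med(\x,\y,\z)$ and take a path from $\x$ to $\z$. Call a step \emph{early} if every coordinate that it changes moves within the interval between $x_{i}$ and $\mu_{i}$. Call it \emph{late} if the same holds for the interval between $\mu_{i}$ and $z_{i}$. Inserting $\med(\uu,\vv,\y)=\med(\uu,\vv,\bm{\mu})$ splits each step from $\uu$ to $\vv$ into an early step and a late step.

If a late step is followed by an early step, the two steps change disjoint sets of coordinates. Their outer endpoints $\uu,\vv$ are then close, and replacing the middle point by $\med(\uu,\vv,\y)$ exchanges the steps within the domain. After finitely many exchanges, all early steps come first. The path then passes through $\bm{\mu}$, so $\bm{\mu}\in\dom\varphi$.
\end{proof}

\subsection{Elimination of randomness}

\begin{lemma}
\label{L-deterministic}
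If $J$ is empty, then $\F$ has a nonrandom admissible mean $f$ with $f(x,y)=f(y,x)$.
\end{lemma}

\begin{proof}
Consider the laws of admissible random means of two arguments that are invariant under the exchange of arguments. They form a nonempty compact convex set. Map a law $\omega$ to the law of $f_{0}(f_{1},f_{2})$, where $f_{0},f_{1},f_{2}$ are independent and $f_{1},f_{2}$ have law $\omega$. This is a continuous map of the set to itself. By the Schauder--Tychonoff theorem, it has a fixed point $\omega$.

Fix $x,y\in\R$ and put $Z_{j}=f_{j}(x,y)$ for $j=1,2$. Then $f_{0}(Z_{1},Z_{2})$ has the same law as $Z_{1}$. Suppose that the support of this law has least point $a$ and greatest point $b>a$. For $a<r<b$ and $q=\Pr[Z_{1}>r]\in(0,1)$, we have
\[
q=q^{2}+2q(1-q)\Pr[f_{0}(Z_{1},Z_{2})>r\mid Z_{1}\leq r<Z_{2}].
\]
The conditional probability is thus $1/2$. By monotonicity,
\[
\Pr[f_{0}(Z_{1},b)>r,\ Z_{1}<b]\geq\tfrac12\Pr[Z_{1}\leq r].
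\]
Letting $r\uparrow b$ gives $\E[\alpha_{+}(b-Z_{1})\mid Z_{1}<b]\geq1/2$. Hence $\alpha_{+}(d)\geq1/2$ for some $d>0$. The same argument at $a$ gives $\alpha_{-}(d')\geq1/2$ for some $d'>0$. Then $d\wedge d'\in J$, a contradiction.

Thus $f_{1}(x,y)$ is almost surely constant for each $x,y$. By continuity, $\omega$ is concentrated on one mean. This mean is symmetric because $\omega$ is invariant.
\end{proof}

\subsection{A generalized subgradient inequality}

We next pass from the mean $f$ to an inequality that can be averaged linearly.

\begin{lemma}
\label{L-gradient}
Let $\F$ have a symmetric nonrandom admissible mean $f$ of two arguments, and satisfy neither $(\mathrm{C}_{+\infty})$ nor $(\mathrm{C}_{-\infty})$. Then there is a nondecreasing function $\psi\colon\R\to\R$ with $\psi(0)=0$ and the following properties.
\begin{enumerate}
\item For each $T>0$, there is $C_{T}$ such that $1/C_{T}\leq\psi(t)/t\leq C_{T}$ for $0<|t|\leq T$.
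\item Let $\varphi\in\F$, let $Q$ be a compact box, and let $\y\in Q\cap\dom\varphi$. If $p$ is continuously differentiable and $\x$ minimizes $\varphi+p$ on $Q$, then
\begin{equation}
-\sum_{i}\partial_{i}p(\x)\,\psi(y_{i}-x_{i})\leq\varphi(\y)-\varphi(\x).
\label{E-gradient}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Strings.} A \emph{string} is a real sequence $z_{0},\ldots,z_{N}$ such that $z_{j}=f(z_{j-1},z_{j+1})$ for $0<j<N$. The reverse of a string is a string.

Given $x$ and $y$, start from $(x,\ldots,x,y)$ and repeatedly replace all inner entries $z_{j}$ by $f(z_{j-1},z_{j+1})$. The iterates are monotone sequences with entries between $x$ and $y$. They increase entrywise if $x\leq y$ and decrease otherwise. So they converge to a monotone string $Z_{j}^{N}(x,y)$, and each $Z_{j}^{N}$ is a mean.

Apply this process entrywise to $\x,\y\in\dom\varphi$. The costs of the iterates are bounded by the iterates of arithmetic averaging, which converge to linear interpolation. By lower semicontinuity,
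\begin{equation}
\varphi(Z_{j}^{N}(\x,\y))\leq(1-j/N)\varphi(\x)+(j/N)\varphi(\y).
\label{E-string}
\end{equation}

In a nondecreasing string, two successive increments with sum $t$ form the pair $(f(0,t),\,t-f(0,t))$. Both entries are nondecreasing in $t$. Hence \emph{any two such pairs, from the same or from different strings, are comparable entrywise}. In particular, pairs $(a,b)$ and $(b,c)$ with $a<b>c$ or $a>b<c$ cannot both occur. The increments of a nondecreasing string therefore form a monotone sequence.

\emph{Strings of small rise.} We claim that there are $\eta>0$ and $C$ such that, in every nondecreasing string with rise $z_{N}-z_{0}\leq\eta$, each increment is at most $C$ times any other.

Suppose not. Then there is a sequence of nondecreasing strings with rise $\rho\to0$, largest increment $a>0$ and smallest increment $a'$, where $a'/a\to0$. Reversal of time exchanges $(\mathrm{C}_{+\infty})$ and $(\mathrm{C}_{-\infty})$ and reverses the order of the increments. So we may assume that the increments are nonincreasing. Choose even integers $N$ such that $Na\to\infty$ and $Na'\to0$.

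Extend each of these strings to a sequence $(W_{j})_{j\in\mathbb{Z}}$, in which $W_{0}$ is the first entry of the string, by using increments $a$ on the left and $a'$ on the right. Monotonicity of $f$, applied to the first and the last equation of the string, gives $f(-a,a)\geq0$ and $f(-a',a')\geq0$. Hence $W_{j}\leq f(W_{j-1},W_{j+1})$ for all $j$.

Let $x>y$, and put $V_{j}=x+W_{N/2-j}-W_{N/2}$. Once $Na/2\geq x-y$, the sequence $V_{0},\ldots,V_{N}$ lies below $(x,\ldots,x,y)$. It then lies below all the iterates. Thus
\[
x\geq Z_{N/2}^{N}(x,y)\geq V_{N/2}\geq x-\rho-Na'/2,
\]
and the right-hand side tends to $x$.

Let $x<y$. Eventually $v=(y-x)/N$ satisfies $a'<v<a$, so the given string has successive increments $(e,e')$ with $e>v\geq e'$. If the increments of $Z^{N}(x,y)$ were nondecreasing and nonconstant, two successive ones $(d,d')$ would satisfy $d\leq v<d'$. These two pairs are incomparable. Hence the increments are nonincreasing, and $Z_{N/2}^{N}(x,y)\geq(x+y)/2$.

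For $\x,\y\in\dom\varphi$, take a limit point $\uu$ of $Z_{N/2}^{N}(\x,\y)$. By these estimates and \eqref{E-string},
\[
\tfrac12\bigl(\x+(\x\vee\y)\bigr)\leq\uu\leq\x\vee\y,\qquad
2\varphi(\uu)\leq\varphi(\x)+\varphi(\y).
\]
Replace $\x$ by $\uu$ and iterate. In the limit, $\varphi(\x\vee\y)\leq\varphi(\y)$. By symmetry, $\varphi(\x\vee\y)\leq\varphi(\x)$. So $\F$ satisfies $(\mathrm{C}_{+\infty})$, a contradiction, and the claim follows.

\emph{Strings of bounded rise.} The claim applies to the string $(0,f(0,\eta),\eta)$. Hence two successive increments with sum at least $\eta$ are both at least $\eta/(1+C)$. In a string of rise at most $T$, successive increments therefore differ by a factor of at most $\max\{C,(1+C)T/\eta\}$. Removing the at most $T/\eta$ steps for which $(z_{j},z_{j+1}]$ meets $z_{0}+\eta\mathbb{Z}$ leaves pieces of rise at most $\eta$. So all increments of the string are within a factor $C_{T}$ of each other, where $C_{T}$ does not depend on $N$.

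\emph{Passage to the limit.} The nondecreasing functions $\psi_{N}(t)=NZ_{1}^{N}(0,t)$ now satisfy the bounds in part~1. By Helly's selection theorem, a subsequence converges pointwise to a function $\psi$ with the same bounds.

In the setting of part~2, the point $\uu=Z_{1}^{N}(\x,\y)=\x+\psi_{N}(\y-\x)/N$ lies in $Q$. By \eqref{E-string},
\[
0\leq(\varphi+p)(\uu)-(\varphi+p)(\x)
\leq\frac{1}{N}\Bigl(\varphi(\y)-\varphi(\x)+\sum_{i}\partial_{i}p(\x)\psi_{N}(y_{i}-x_{i})+o(1)\Bigr).
\]
Multiplying by $N$ and taking the limit gives \eqref{E-gradient}.
\end{proof}

For the rest of the section, we keep the assumptions of Lemma~\ref{L-gradient} and fix such a function $\psi$. A \emph{weighting} is a probability measure with finite support.

\begin{lemma}
\label{L-average}
Let $\varphi\in\F$, let $Q$ be a compact box, and let $w$ be a weighting on $Q\cap\dom\varphi$. Suppose that a vector $\z$ and signs $\sigma_{i}=\pm1$ satisfy $\sigma_{i}\sum_{\y}w(\y)\psi(y_{i}-z_{i})>0$ for all $i$. Then there is $\uu\in Q$ with
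\[
\varphi(\uu)\leq\sum_{\y}w(\y)\varphi(\y),\qquad \sigma_{i}u_{i}\geq\sigma_{i}z_{i}\quad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Denote the positive numbers in the hypothesis by $G_{i}$. Put $e_{i}(\x)=0\vee\sigma_{i}(z_{i}-x_{i})$, and let $\x$ minimize $\varphi+(K/2)\sum_{i}e_{i}^{2}$ on $Q$. Averaging \eqref{E-gradient} and using the monotonicity of $\psi$, we get
\[
\sum_{\y}w(\y)\varphi(\y)-\varphi(\x)
\geq K\sum_{i}e_{i}(\x)\sigma_{i}\sum_{\y}w(\y)\psi(y_{i}-x_{i})
\geq K\sum_{i}e_{i}(\x)G_{i}\geq0.
\]
The left-hand side is bounded above, so $e_{i}(\x)\to0$ as $K\to\infty$. Any limit point of the minimizers serves as $\uu$.
\end{proof}

\subsection{Determination of the exponent}

If $\psi(t)=t+\beta t^{2}/2+o(t^{2})$, the exponent can be read from this expansion. In general, even $\psi(t)/t$ may oscillate as $t\to0$, and different coordinates probe $\psi$ at different scales. The next lemma finds one weighting of scales that suits all coordinates at once. Put
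\[
\lambda_{c}(t)=t-ct^{2}/2,\qquad A_{c}(t)=\psi(\lambda_{c}(t))+\psi(\lambda_{c}(-t)).
\]
Both summands of $A_{c}(t)$ are nonincreasing in $c$.

\begin{lemma}
\label{L-exponent}
There is $\beta\in[-\infty,+\infty]$ with the following property. For all real $a<\beta<b$, every finite $P\subset(0,\infty)$ and every $\tau>0$, some weighting $w$ on $(0,\tau)$ satisfies
\[
\sum_{t}w(t)A_{a}(pt)>0,\qquad\sum_{t}w(t)A_{b}(pt)<0\qquad(p\in P).
\]
If $\beta=+\infty$, the number $b$ and its inequality are omitted. If $\beta=-\infty$, the same applies to $a$.
\end{lemma}

\begin{proof}
Consider the set of numbers $a$ for which the first inequality can be achieved for every $P$ and $\tau$. This set is closed downwards. Let $\beta$ be its supremum. If $\beta=+\infty$, there is nothing more to prove.

Otherwise, choose $c\in(\beta,b)$. There are a finite set $P_{0}$ and $\tau_{0}>0$ such that the convex hull of the vectors $(A_{c}(rt))_{r\in P_{0}}$, $0<t<\tau_{0}$, misses the open positive orthant. By separation, some weighting $\mu$ on $P_{0}$ satisfies
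\begin{equation}
\sum_{r}\mu(r)A_{c}(rt)\leq0\qquad(0<t<\tau_{0}).
\label{E-separation}
\end{equation}

There are arbitrarily small $t>0$ with $A_{b}(t)<A_{c}(t)$. Otherwise, $\psi$ would be constant on $[\lambda_{b}(t),\lambda_{c}(t)]$ for all small $t>0$. The interiors of these intervals cover some interval $(0,\eta)$. Then $\psi$ would be constant on $(0,\eta)$, contrary to part~1 of Lemma~\ref{L-gradient}.

Put $\tau_{1}=\min\{\tau_{0}/\max P,\ \tau/\max P_{0}\}$. Since $a<\beta$, there is a weighting $\nu$ on $(0,\tau_{1})$ with
\begin{equation}
\sum_{t}\nu(t)A_{a}(prt)>0\qquad(p\in P,\ r\in P_{0}).
\label{E-positive}
\end{equation}
If $\beta=-\infty$, take any weighting $\nu$ on $(0,\tau_{1})$. Fix $r_{0}$ with $\mu(r_{0})>0$. By moving a small amount of mass, we can keep \eqref{E-positive} and ensure that for each $p\in P$, the support of $\nu$ contains a point $t$ with $A_{b}(pr_{0}t)<A_{c}(pr_{0}t)$.

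Let $w$ be the image of $\mu\times\nu$ under $(r,t)\mapsto rt$. Summing first over $t$ and using \eqref{E-positive} gives the first inequality. Summing first over $r$ and using \eqref{E-separation} gives
\[
\sum_{t}\nu(t)\sum_{r}\mu(r)A_{b}(rpt)<\sum_{t}\nu(t)\sum_{r}\mu(r)A_{c}(rpt)\leq0,
\]
which is the second.
\end{proof}

The last step compares a cost function with smooth curves, in the manner of maximum principles for viscosity solutions \cite{CIL}.

\begin{lemma}
\label{L-maximum}
The family $\F$ satisfies $(\mathrm{C}_{\beta})$ for the exponent $\beta$ of Lemma~\ref{L-exponent}.
\end{lemma}

\begin{proof}
Fix $\varphi\in\F$ and $\x\ne\y$ in $\dom\varphi$. Let $Q$ be the box spanned by $\x$ and $\y$, and put $\theta=(\varphi(\x)+\varphi(\y))/2$. Coordinates with $x_{i}=y_{i}$ are constant on $Q$ and contribute nothing to \eqref{E-gradient}, so we omit them.

Fix signs $\sigma_{i}=\pm1$, all positive if $\beta=+\infty$ and all negative if $\beta=-\infty$. We first find $\uu^{\sigma}\in Q$ with
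\begin{equation}
\varphi(\uu^{\sigma})\leq\theta,\qquad
\sigma_{i}u_{i}^{\sigma}\geq\sigma_{i}M_{\beta}(x_{i},y_{i})\quad\text{for all }i.
\label{E-orthant}
\end{equation}

Choose real numbers $a'<a<\beta<b<b'$, omitting one side if $\beta$ is infinite. Put $(c_{i}',c_{i})=(a',a)$ if $\sigma_{i}=1$, and $(c_{i}',c_{i})=(b',b)$ if $\sigma_{i}=-1$. For $0\leq s\leq1$ and $\delta>0$, define
\[
\zeta_{i}(s)=\frac{1}{c_{i}'}\log\bigl((1-s)e^{c_{i}'x_{i}}+se^{c_{i}'y_{i}}\bigr),
\qquad
\ell(s)=(1-s)\varphi(\x)+s\varphi(\y)+\delta s(1-s),
\]
where $\zeta_{i}$ is the linear interpolation if $c_{i}'=0$. Then $\dot\zeta_{i}\ne0$ and $\ddot\zeta_{i}=-c_{i}'\dot\zeta_{i}^{2}$. The function
\[
D(s)=\min_{\uu\in Q}\ \max\Bigl\{\varphi(\uu)-\ell(s),\ \max_{i}\sigma_{i}(\zeta_{i}(s)-u_{i})\Bigr\}
\]
is finite and continuous, and $D(0),D(1)\leq0$.

Suppose that $D$ has a positive maximum $D_{0}$, attained at $s\in(0,1)$. Put $v_{i}=\dot\zeta_{i}(s)$. By Taylor's formula, there is $\tau>0$ such that for $0<|t|<\tau$ and all $i$,
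\begin{equation}
\sigma_{i}\bigl(\zeta_{i}(s+t)-\zeta_{i}(s)-\lambda_{c_{i}}(v_{i}t)\bigr)
=\tfrac12|c_{i}-c_{i}'|v_{i}^{2}t^{2}+O(|t|^{3})>0.
\label{E-Taylor}
\end{equation}
Apply Lemma~\ref{L-exponent} with this $\tau$ and with $P$ the set of the numbers $|v_{i}|$. Split each mass $w(t)$ equally between $t$ and $-t$ to obtain a weighting $\widetilde{w}$. Let $\eta>0$ be the least value of \eqref{E-Taylor} over all $i$ and all $t$ in its support.

For each such $t$, let $\uu^{t}$ attain the minimum in $D(s+t)$. Put $z_{i}=\zeta_{i}(s)-\sigma_{i}(D_{0}-\eta)$. Since $D(s+t)\leq D_{0}$,
\[
\sigma_{i}(u_{i}^{t}-z_{i})\geq\sigma_{i}(\zeta_{i}(s+t)-\zeta_{i}(s))-\eta\geq\sigma_{i}\lambda_{c_{i}}(v_{i}t).
\]
Consequently,
\[
\sigma_{i}\sum_{t}\widetilde{w}(t)\psi(u_{i}^{t}-z_{i})\geq\frac{\sigma_{i}}{2}\sum_{t}w(t)A_{c_{i}}(|v_{i}|t)>0.
\]
Lemma~\ref{L-average} provides $\uu\in Q$ with $\sigma_{i}(\zeta_{i}(s)-u_{i})\leq D_{0}-\eta$ for all $i$ and
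\[
\varphi(\uu)\leq\sum_{t}\widetilde{w}(t)\ell(s+t)+D_{0}<\ell(s)+D_{0},
\]
where the last inequality holds because $\ell$ is strictly concave. Thus $D(s)<D_{0}$, a contradiction.

We conclude that $D(1/2)\leq0$. Let $\delta\to0$ and $a',b'\to\beta$. A limit point of the corresponding minimizers satisfies \eqref{E-orthant}.

If $\beta$ is infinite, then \eqref{E-orthant} and $\uu^{\sigma}\in Q$ force $\uu^{\sigma}=M_{\beta}(\x,\y)$, and we are done. Otherwise, \eqref{E-orthant} is available for all choices of signs. Put $\z=M_{\beta}(\x,\y)$, and let $\vv$ minimize $\varphi(\vv)+(K/2)\sum_{i}(v_{i}-z_{i})^{2}$ on $Q$. Choose signs with $\sigma_{i}(z_{i}-v_{i})\geq0$. Lemma~\ref{L-gradient}, with $T=\|\x-\y\|$, gives
\[
\theta-\varphi(\vv)
\geq K\sum_{i}(z_{i}-v_{i})\psi(u_{i}^{\sigma}-v_{i})
\geq K\sum_{i}(z_{i}-v_{i})\psi(z_{i}-v_{i})
\geq\frac{K}{C_{T}}\sum_{i}(z_{i}-v_{i})^{2}.
\]
Hence $\varphi(\vv)\leq\theta$, and $\vv\to\z$ as $K\to\infty$. By lower semicontinuity, $\varphi(\z)\leq\theta$.
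\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-structure}]
If $J$ is not empty, apply Lemma~\ref{L-lattice}. Otherwise, Lemma~\ref{L-deterministic} gives a symmetric nonrandom admissible mean. Then either $\F$ satisfies $(\mathrm{C}_{+\infty})$ or $(\mathrm{C}_{-\infty})$, or Lemmas~\ref{L-gradient}--\ref{L-maximum} apply.
\end{proof}

\section{Classification of project scheduling problems}
\label{S-solution}

We can now state and prove the main result.

\begin{theorem}
\label{T-main}
Let $\F$ be any family of cost functions. If $\F$ satisfies {\rm(S)}, {\rm(M)}, or $(\mathrm{C}_{\beta})$ for some $\beta\in[-\infty,+\infty]$, then it is tractable. Otherwise, it is hard.
\end{theorem}

The proof uses two known facts.
\begin{enumerate}
\item[(F1)] On a finite chain, sums of functions from a fixed finite family with values in $\mathbb{Q}\cup\{+\infty\}$ can be minimized in polynomial time if the family satisfies (S), (M), $(\mathrm{C}_{+\infty})$ or $(\mathrm{C}_{-\infty})$ \cite{CCJK}.
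\item[(F2)] Consider systems of clauses of the form ``exactly one of three Boolean variables is true''. For some $\gamma_{0}>0$, it is NP-hard to distinguish satisfiable systems from those in which every assignment violates at least a fraction $\gamma_{0}$ of the clauses. This is the PCP theorem \cite{ALMSS} combined with the local reduction of \cite{Schaefer}.
\end{enumerate}
The construction of a gadget by separation, used below, adapts the duality between costs and fractional polymorphisms known for finite domains \cite{CCCJZ}.

\begin{proof}
\emph{Tractability.} Fix $\F_{0}$, $T$ and $\eps$. The family $\F_{0}$ satisfies the same condition as $\F$.

Suppose that the condition is $(\mathrm{C}_{\beta})$ with finite $\beta$. Map $[-T,T]$ onto $[0,1]$ by an affine function of $e^{\beta x}$, or of $x$ if $\beta=0$. In the new coordinates, the restriction of each $\varphi\in\F_{0}$ to $[-T,T]^{k}$ is a lower semicontinuous convex function on the unit cube.

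A point outside the closure of the domain of this restriction has a neighbourhood that is cut off from the domain by a rational linear inequality. At any other point $\x$, the number $r=\varphi^{\eps/2}(\x)$ is finite and less than $\varphi(\x)$, and $\varphi^{\eps}\leq r$ near $\x$. Some rational affine minorant of the restriction exceeds $r$ near $\x$. Finitely many of these neighbourhoods cover the cube. They yield a rational polyhedral convex function $\varphi'$ with $\varphi^{\eps}\leq\varphi'\leq\varphi$ on the cube. Replacing each $\varphi$ by the fixed function $\varphi'$ gives a linear program whose value lies between $\mathrm{opt}^{\eps}$ and $\mathrm{opt}$.

For the other conditions, use the rounding $\rho(x)=-T+\eps\lfloor(x+T)/\eps\rfloor$, which commutes with $\vee$, $\wedge$ and $\med$. The function
\[
\bar\varphi(\uu)=\inf\{\varphi(\x):\x\in[-T,T]^{k},\ \rho(\x)=\uu\}
\]
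satisfies the same condition on a finite chain. The condition is a system of rational linear inequalities in the finite values of $\bar\varphi$, and it is unaffected by adding a constant. So it also holds for some function $\varphi'$ with rational finite values and $\bar\varphi-\eps\leq\varphi'\leq\bar\varphi$. The minimum of the resulting discrete problem lies between $\mathrm{opt}^{\eps}$ and $\mathrm{opt}$, and (F1) applies.

\emph{Hardness: a separating inequality.} Suppose that none of the conditions holds. By Theorem~\ref{T-structure}, there is $s>0$ such that every admissible random mean of three arguments is almost surely a projection on $\{0,s\}^{3}$. Let $\bm{e}_{1},\bm{e}_{2},\bm{e}_{3}$ be the unit vectors. Let $B\subset X_{3}$ be the closed set of means $f$ for which
\[
\|(f(s\bm{e}_{1}),f(s\bm{e}_{2}),f(s\bm{e}_{3}))-s\bm{e}_{j}\|\geq s/4\qquad(j=1,2,3).
\]
An admissible random mean belongs to $B$ with probability zero. Put $\gamma=\gamma_{0}/10$.

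A \emph{test} $L$ consists of $\varphi\in\F$ and $\bm{a}^{1},\bm{a}^{2},\bm{a}^{3}\in\dom\varphi$. For $f\in X_{3}$, write
\[
\kappa_{L}=\tfrac13\sum_{j}\varphi(\bm{a}^{j}),\qquad
L(f)=\varphi(f(\bm{a}^{1},\bm{a}^{2},\bm{a}^{3}))-\kappa_{L},\qquad
L^{\delta}(f)=\varphi^{\delta}(f(\bm{a}^{1},\bm{a}^{2},\bm{a}^{3}))-\kappa_{L}.
\]
For a finite set $\mathcal{T}$ of tests and $\delta>0$, consider the laws on $X_{3}$ such that $\Pr[f\in B]\geq\gamma$ and $\E L^{\delta}(f)\leq0$ for all $L\in\mathcal{T}$. They form a compact set, which shrinks as $\mathcal{T}$ grows and $\delta$ decreases. A law in all these sets would be admissible by monotone convergence, which is impossible. We can therefore fix $\mathcal{T}$ and $\delta$ for which the set is empty.

Let $\chi_{B}$ equal $1$ on $B$ and $0$ elsewhere. Consider the vectors $((L^{\delta}(f))_{L\in\mathcal{T}},\ \gamma-\chi_{B}(f))$ for those $f$ for which all entries are finite. Their convex hull misses the nonpositive orthant. So there are $w_{L},w_{0}\geq0$, not all zero, such that
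\[
\sum_{L}w_{L}L^{\delta}(f)+w_{0}(\gamma-\chi_{B}(f))\geq0
\]
for these $f$. Averaging over the three projections gives $w_{0}\gamma\geq\delta\sum_{L}w_{L}$. Hence $w_{0}>0$, and we may take $w_{0}=1$. Each $L^{\delta}$ is bounded below. By increasing the $w_{L}$ slightly, we make them positive rationals with
\begin{equation}
\sum_{L}w_{L}L^{\delta}(f)\geq\chi_{B}(f)-2\gamma\qquad\text{for all }f\in X_{3}.
\label{E-gadget}
\end{equation}
The values of $\sum_{L}w_{L}L$ at the three projections add up to zero and are at least $-2\gamma$. Each is therefore at most $4\gamma$.

\emph{Hardness: the reduction.} Let $R$ be a common denominator of the $w_{L}$, and put $\kappa=\sum_{L}w_{L}\kappa_{L}$. Let $V\subset\R^{3}$ consist of $\bm{0}$, the points $s\bm{e}_{j}$, and the points $\bm{p}_{i}=(a_{i}^{1},a_{i}^{2},a_{i}^{3})$ from all tests in $\mathcal{T}$. Choose $T$ and $\eps>0$ such that
\[
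V\subset[-T,T]^{3},\qquad5\eps\leq\delta,\qquad16\eps<s,\qquad(|V|^{2}+2)\eps\leq\gamma.
\]

The gadget has a variable $v(\bm{p})$ for each $\bm{p}\in V$. For each test $L$, it has $Rw_{L}$ copies of the term $\varphi(v(\bm{p}_{1}),\ldots,v(\bm{p}_{k}))$. Its temporal constraints are $0\leq v(\bm{0})\leq0$ and
\[
v(\bm{p})-v(\bm{q})\leq c_{\bm{p}\bm{q}}\qquad(\bm{p},\bm{q}\in V),
\]
where $c_{\bm{p}\bm{q}}$ is rational and $0\leq c_{\bm{p}\bm{q}}-\max_{j}(p_{j}-q_{j})\leq\eps$. Given a system of $H$ clauses as in (F2), take a copy of the gadget for each clause. Identify $v(s\bm{e}_{1}),v(s\bm{e}_{2}),v(s\bm{e}_{3})$ with the variables of the clause. Only a fixed finite family of terms is used.

Suppose that the system has a satisfying assignment. In a clause whose $j$th variable is true, put $v(\bm{p})=p_{j}$. These choices agree on the shared variables, which receive $s$ if true and $0$ if false. Hence $\mathrm{opt}\leq HR(\kappa+4\gamma)$.

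Conversely, take a schedule of finite relaxed cost, and declare a variable true if its value exceeds $s/2$. In each gadget, $|v(\bm{0})|\leq\eps$ and $v(\bm{p})-v(\bm{q})\leq\max_{j}(p_{j}-q_{j})+3\eps$. The function
\[
F(\x)=\min_{\bm{q}\in V}\bigl(v(\bm{q})+\max_{j}(x_{j}-q_{j})\bigr)
\]
thus satisfies $v-3\eps\leq F\leq v$ on $V$. So $f=F-F(\bm{0})$ is a mean with $|f-v|\leq4\eps$ on $V$.

If the clause is violated, then $f\in B$, because $s/4+4\eps<s/2$. The relaxed value of the term for a test $L$ is at least $\kappa_{L}+L^{\delta}(f)$, and the relaxed temporal constraints contribute at least $-\gamma$ in total. By \eqref{E-gadget}, the relaxed cost of the gadget is at least $R(\kappa+\chi_{B}(f)-3\gamma)$.

If every assignment violates at least $\gamma_{0}H$ clauses, we obtain $\mathrm{opt}^{\eps}\geq HR(\kappa+7\gamma)$. The threshold $\theta=HRr$, with a fixed rational $r\in(\kappa+4\gamma,\kappa+7\gamma)$, completes the reduction.
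\end{proof}

No condition can be dropped from the list. For finite $\beta$, put $u(x)=e^{\beta x}$, or $u(x)=x$ if $\beta=0$. The family consisting of $u$, $-u$ and $(u(x_{1})+u(x_{2}))^{2}$ satisfies only $(\mathrm{C}_{\beta})$. The cost $-x$ together with the constraint $x_{1}\vee x_{2}\geq0$ satisfies only $(\mathrm{C}_{+\infty})$, and the case $\beta=-\infty$ is dual. The cost $\cos x$ satisfies only (S), and the indicator of $\{(0,1),(1,0)\}$ satisfies only (M).

For smooth costs, the classification can be read from the derivatives.

\begin{corollary}
\label{C-smooth}
A family of finite, twice continuously differentiable functions is tractable if one of the following holds, and is hard otherwise:
\begin{enumerate}
\item all functions are nondecreasing, or all are nonincreasing;
\item all mixed second derivatives of all functions are nonpositive;
\item for some $\beta\in\R$, all matrices $\nabla^{2}\varphi(\x)-\beta\operatorname{diag}\nabla\varphi(\x)$ are positive semidefinite.
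\end{enumerate}
\end{corollary}

\begin{proof}
For such functions, item~1 is $(\mathrm{C}_{\mp\infty})$ and covers (M), and item~2 is (S). For finite $\beta$, condition $(\mathrm{C}_{\beta})$ is convexity along all curves with $\ddot\zeta_{i}=-\beta\dot\zeta_{i}^{2}$. Differentiating $\varphi$ twice along such a curve gives item~3.
\end{proof}

Minimax objectives are also covered. A bound on $\max_{l}(c_{l}+\varphi_{l}(\x_{I_{l}}))$ is a system of constraints given by sublevel sets, and Theorem~\ref{T-main} applies to their indicators. The resulting family is tractable if all these sets are closed under one $M_{\beta}$, or all are closed under the median, and is hard otherwise.

The sublevel sets of $\x^{-}\bm{A}\x$ are given by time lags, so the minimax problem of \cite{KG} is tractable for any rank of $\bm{A}$. The rank becomes decisive when forms are added to other costs.

\begin{corollary}
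\label{C-rank}
The family of all functions $c\oplus\x^{-}\bm{p}\bm{q}^{-}\x$ and all cost functions of one variable is tractable. Conversely, let $\bm{A}$ be a real matrix of order $k\geq4$, and let $u$ be any nonconvex cost function of one variable. Then the family $\{\x^{-}\bm{A}\x,\,u\}$ is hard unless
\[
\x^{-}\bm{A}\x=c\oplus\x^{-}\bm{p}\bm{q}^{-}\x\qquad(\x\in\R^{k})
\]
for some $c\in\R$ and $\bm{p},\bm{q}\in\R^{k}$.
\end{corollary}

\begin{proof}
Functions of one variable satisfy (S). Let $\varphi=c\vee(F+G)$, where $F(\x)=\max_{j}(x_{j}-q_{j})$ and $G(\x)=\max_{i}(p_{i}-x_{i})$. Denote by $F_{1}\geq F_{2}$ and $G_{1}\geq G_{2}$ the values of $F$ and $G$ at $\x$ and $\y$, in decreasing order. Then
\[
\varphi(\x\vee\y)\leq c\vee(F_{1}+G_{2}),\qquad\varphi(\x\wedge\y)\leq c\vee(F_{2}+G_{1}).
\]
By the convexity of $t\mapsto c\vee t$, the sum of these bounds is at most $\varphi(\x)+\varphi(\y)$. This proves the first assertion.

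Now let $\varphi(\x)=\x^{-}\bm{A}\x$. This function is nonconstant and is invariant under shifts along $\bm{1}$. For $\beta\ne0$, the vector $M_{\beta}(\x+t\bm{1},\y)-t\bm{1}$ tends to a shift of $\x$ as $t$ tends to infinity with the sign of $\beta$. So $(\mathrm{C}_{\beta})$ would imply $\varphi(\x)\leq\varphi(\y)$ for all $\x,\y$. Hence $\varphi$ violates these conditions and (M), while $u$ violates $(\mathrm{C}_{0})$. It remains to examine (S).

Take distinct indices $i,i',j,j'$. Put $x_{j'}=t$, $x_{i'}=-t$, $x_{j}=t\pm r$ and $x_{i}=-t\pm r$, with the other entries zero. For large $r$ and much larger $t$, inequality (S) on these four points gives $a_{i'j}+a_{ij'}\leq a_{ij}+a_{i'j'}$. Exchanging $j$ and $j'$ shows that equality holds.

Put $p_{1}=0$ and $q_{j}=-a_{1j}$ for $j\ne1$. For $i\ne1$, put $p_{i}=a_{ij}+q_{j}$ with any $j\ne1,i$, and then put $q_{1}=p_{i}-a_{i1}$. Since $k\geq4$, the equalities above make these definitions independent of the choices. Thus $a_{ij}=p_{i}-q_{j}$ whenever $i\ne j$.

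The function $\varphi$ is coercive modulo shifts, so it attains its minimum $c$ at some $\y$. For distinct $i,j,l$ and large $t$, apply (S) to $\y$ and $\y+t(\bm{e}_{l}-\bm{e}_{i})$. This gives $a_{ij}+a_{jl}\leq a_{il}+c$, that is, $p_{j}-q_{j}\leq c$. Since also $a_{jj}\leq c\leq\varphi$, the required identity follows.
\end{proof}

\section{Application to vaccination scheduling}
\label{S-application}

We illustrate the results in the setting proposed in \cite{KG}, where the activities are vaccination sessions in a medical centre.

\begin{example}
Suppose that groups of sessions are served from common vials. The time for which a vial stays open is $\max_{i}x_{i}-\min_{i}x_{i}$ over its group, which is a form of unit rank. By Corollary~\ref{C-rank}, minimizing the total open time is tractable. It remains so when arbitrary preferences of patients, penalties for late starts and closed periods of the centre are added.

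Suppose instead that vials of two doses are handled in pairs, and that each pair is charged for the longer of its two open times:
\[
\varphi(\x)=|x_{1}-x_{2}|\vee|x_{3}-x_{4}|.
\]
This function is convex, so it is tractable on its own. It violates (S) at $(1,0,0,-1)$ and $\bm{0}$. As in the proof of Corollary~\ref{C-rank}, it also violates (M) and every $(\mathrm{C}_{\beta})$ with $\beta\ne0$. Hence any single nonconvex cost, such as a fixed penalty for a late start, makes the problem hard.
\end{example}

\begin{example}
Suppose that the contamination left by two sessions decays at a rate $\alpha>0$ and must be below a limit when a third session starts:
\[
e^{-\alpha(x_{3}-x_{1})}+e^{-\alpha(x_{3}-x_{2})}\leq1.
\]
Let sessions incur discounted expenses $e^{-\rho_{1}x}$ and earn discounted reimbursements, which are represented by the cost $-e^{-\rho_{2}x}$. Here $\rho_{1},\rho_{2}>0$.

In the variables $e^{\alpha x_{i}}$, the constraint admits $(1,2,3)$ and $(2,1,3)$ but not $(2,2,3)$, so (S) fails. Condition (M) fails because the costs are not constant. The expense satisfies $(\mathrm{C}_{\beta})$ exactly for $\beta\geq-\rho_{1}$, and the reimbursement does so exactly for $\beta\leq-\rho_{2}$.

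For finite $\beta<0$, put $u_{i}=e^{\beta x_{i}}$ and $r=\alpha/\beta<0$. The constraint becomes $u_{3}\leq(u_{1}^{r}+u_{2}^{r})^{1/r}$, which defines a convex set. By Theorem~\ref{T-main}, the problem is tractable if $\rho_{2}\leq\rho_{1}$ and hard if $\rho_{2}>\rho_{1}$.
\end{example}

\section{Conclusions}
\label{S-conclusions}

We have classified all families of lower semicontinuous costs and closed constraints that can be added to time lags and time windows. Unless $\mathrm{P}=\mathrm{NP}$, the tractable families are exactly those covered by convex programming on a linear or exponential time scale, by earliest or latest schedules, by submodular minimization, or by median-closed constraints. Classical and tropical convexity belong to one scale of conditions, and only two tractable classes lie outside it. For sums of conjugate quadratic forms of order at least four with nonconvex start time costs, the border is unit rank, up to a constant term.

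The hardness statement holds for exact as well as approximate solution. The tractability statement concerns a fixed horizon, a fixed tolerance and finitely many types of terms. It does not assert exact solvability in time polynomial in the binary length of the lags. That finer question depends on how the functions are described, and in the tropical cases it includes mean payoff games \cite{MSS,BM}.

\end{document}
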